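# Subexponential Algorithms and Hardness for Packing Partially Ordered Items with Uniform Profits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *uniform rule caching problem* (U-RCP) we are given a directed graph on $n$ vertices and an integer $k$, and we look for a largest set of at most $k$ vertices that no edge enters. The problem is trivial on acyclic graphs and strongly NP-hard in general. We ask how large the strongly connected components must be to make it hard.

We show that U-RCP can be solved exactly in time $n^{2w+O(1)}$ if every component has at most $w$ vertices. On arbitrary directed graphs it can be solved in time $n^{O(\sqrt k)}$, and in time $2^{O(\sqrt{n\log n})}$. These bounds follow from a structure theorem for partitions of a partial order into consecutive blocks. The theorem also gives subexponential algorithms for most balanced minimum source–sink cuts, for sex-equal stable marriage with preference lists of bounded length, and for assembly line balancing with unary task times and a fixed number of stations.

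Assuming ETH, the exponent $O(w)$ is optimal, and so is the exponent $O(1/\varepsilon)$ of the known PTAS for U-RCP. Assuming an exponential-time form of Feige's random 3-SAT hypothesis, the bound $2^{O(\sqrt{n\log n})}$ is optimal, including the logarithm.

## 1 Introduction

When items depend on one another, a selection is usable only if it includes everything its members depend on. Given a directed graph $G=(V,E)$ on $n$ vertices, call $U\subseteq V$ *closed* if $(u,v)\in E$ and $v\in U$ imply $u\in U$. In the *rule caching problem* (RCP) the vertices have profits, and the goal is a most profitable closed set of at most $k$ vertices. *Uniform* RCP (U-RCP) is the case in which every profit is $1$.

A closed set takes each strongly connected component whole or not at all. Contracting the components gives a directed acyclic graph (DAG) with positive integer sizes. Thus, U-RCP is subset sum with precedence constraints and unary sizes.

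In this form the problem arises in several areas. The minimum source–sink cuts of a network correspond to the closed sets of a graph [19], and choosing the most balanced one is a question about their sizes [4]. Stable matchings correspond to closed sets of rotations [13], and the size of the set determines which side the matching favors. Dividing tasks between two stations of an assembly line also amounts to choosing a closed set of a suitable size [2].

U-RCP is strongly NP-hard [16, 5] and has a polynomial-time approximation scheme (PTAS) with running time $n^{O(1/\varepsilon)}$ [4, 5]. Doron-Arad, Kortsarz, Naor, Schieber and Shachnai [8] showed that it has no efficient PTAS, assuming Gap-ETH. It can be solved in polynomial time when the contracted graph is, for example, an oriented tree [11] or series-parallel [12]. For general graphs, the exact algorithms we know of take time exponential in the number of components [12, 14].

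On a DAG, U-RCP is trivial: take the first $k$ vertices in a topological order. The reduction in [8] accordingly builds strongly connected components whose size grows with the parameter. This suggests a question that does not seem to have been considered.

> *How large must the strongly connected components be for U-RCP to be hard?*

The answer is not clear even for components of two or three vertices, since the order among them is arbitrary. With non-uniform profits, RCP is already hard on DAGs [8].

### 1.1 Our results

Our main result concerns a more general problem. Write $[a:b]=\{a,\dots,b\}$. Let $G$ be a DAG with positive integer sizes $s(v)$, and let $s(U)=\sum_{v\in U}s(v)$. A *$q$-split* is a map $\sigma:V\to[1:q]$ with $\sigma(u)\le\sigma(v)$ for every edge $(u,v)$. Its *blocks* are the sets $\sigma^{-1}(j)$, and its *load vector* lists their sizes. The closed sets are exactly the first blocks of $2$-splits.

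**Theorem 1.1.** *Let $G$ be a DAG on $n$ vertices with positive integer sizes, let $q\ge2$ and $w\ge1$ be integers, and let $h$ be the number of vertices of size greater than $w$. There is an algorithm that lists at most $q^h(n+1)^{q(q-1)w}$ $q$-splits, among which every load vector of a $q$-split of $G$ occurs. Its running time is this bound times a polynomial in $q$ and the input size.*

It follows that components of bounded size never make U-RCP hard. Since a graph cannot have many large components, we also obtain subexponential time on all graphs.

**Theorem 1.2.** *U-RCP can be solved exactly, in polynomial space and*

1. *in time $n^{2w+O(1)}$, if every strongly connected component has at most $w$ vertices;*
2. *in time $n^{O(\sqrt k)}$ on every directed graph;*
3. *in time $2^{O(\sqrt{n\log n})}$ on every directed graph.*

Theorem 1.1 also applies to the three problems mentioned above, which are defined in Appendix A.

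**Corollary 1.3.** *Up to factors polynomial in the input size, the following bounds hold.*

1. *A most balanced minimum source–sink cut in an $n$-vertex network can be found in time $2^{O(\sqrt{n\log n})}$.*
2. *Sex-equal stable marriage with strict preference lists of total length $m$ can be solved in time $2^{O(\sqrt{m\log m})}$.*
3. *For any fixed number of stations, assembly line balancing with $n$ tasks and positive integer task times can be solved in time $n^{O(w)}$ if all times are at most $w$, and in time $2^{O(\sqrt{S\log S})}$ if they sum to $S$.*

For comparison, McDermid and Irving [17] solve sex-equal stable marriage in time $c^n$ when the lists on one side have bounded length, with $c\approx1.073$ for length three. For such lists, Corollary 1.3 gives $2^{O(\sqrt{n\log n})}$.

We next turn to lower bounds. The first assumes the Exponential Time Hypothesis (ETH) [15].

**Theorem 1.4.** *Assuming ETH, there is no computable function $f$ for which U-RCP has*

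1. *an exact algorithm with running time $f(w)\,n^{o(w)}$, where $w$ is the size of the largest strongly connected component, or*
2. *a $(1+\varepsilon)$-approximation scheme with running time $f(1/\varepsilon)\,n^{o(1/\varepsilon)}$.*

Both exponents are tight. Under ETH, the reduction of [8] excludes only the exponents $o(\sqrt w)$ and $o(\varepsilon^{-1/3})$.

The second lower bound needs an assumption stronger than ETH. A *random formula* with $N$ variables and density $\Delta$ has $\Delta N$ clauses, each an ordered triple of independent, uniformly chosen literals.

**Hypothesis R.** *For every constant $\Delta$, no randomized algorithm with running time $2^{o(N)}$ both accepts each satisfiable 3-CNF formula of density $\Delta$ with probability $1-o(1)$ and rejects a random formula of density $\Delta$ with probability $1-o(1)$.*

This is a randomized, exponential-time form of Feige's hypothesis [10]. A similar assumption for 4-SAT is used in [21], and the corresponding lower bound is known for the Lasserre hierarchy [22].

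**Theorem 1.5.** *Assuming Hypothesis R, U-RCP cannot be solved in time $2^{o(\sqrt{n\log n})}$.*

**Techniques:** Without precedence constraints, a standard exchange argument shows that some optimal subset differs from the greedy one in $O(w)$ items [20, 9]. This fails in a partial order. For example, the only item of odd size may depend on a long chain that the greedy solution avoids.

We use the same pigeonhole lemma to prove a different statement: some solution has a *short description*. Take the lexicographically first split with a given load vector. For each ordered pair of blocks, record $w$ extreme vertices among those that can move on their own from the first block to the second. For every other vertex $v$, these records define a directed graph on the blocks. The exchange argument shows that this graph is acyclic. The precedence constraints show that the block of $v$ reaches every other block that $v$ could occupy. Together, these two facts identify the block of $v$.

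Both lower bounds go through the problem of choosing $t$ sets with a small union. Theorem 1.4 uses small-bias sample spaces. Theorem 1.5 combines an argument of Feige [10] with random products in the style of Berman and Schnitger [3].

**Organization:** Section 2 proves Theorems 1.1 and 1.2, and Section 3 lists open problems. Appendix A proves Corollary 1.3. Appendices B and C prove Theorems 1.4 and 1.5. Appendix D shows that bounded sizes do not suffice when the number of blocks is unbounded.

## 2 Exact Algorithm for U-RCP

Fix a DAG $G=(V,E)$ with sizes $s$, and integers $q\ge2$ and $w\ge1$. Number the vertices so that $V=[1:n]$ and $u<v$ for every edge $(u,v)$. If there is a directed path from $u$ to $v$, possibly of length zero, then $u$ is an *ancestor* of $v$ and $v$ is a *descendant* of $u$. A vertex is *light* if its size is at most $w$, and *heavy* otherwise.

**Definition 2.1.** A *sketch* consists of

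- a map $\varphi$ from the heavy vertices to $[1:q]$, and
- for each ordered pair of distinct $i,j\in[1:q]$, a set $X_{ij}$ of at most $w$ light vertices, such that $X_{ij}\cap X_{i'j'}=\emptyset$ whenever $i\ne i'$.

The sketch *pins* each heavy vertex $v$ to $\varphi(v)$, and each vertex of $X_{ij}$ to $i$. All other vertices are *free*.

Consider a sketch and a free vertex $v$. Let $\mathrm{lo}(v)$ be the largest value to which an ancestor of $v$ is pinned, or $1$ if no ancestor is pinned. Let $\mathrm{hi}(v)$ be the smallest value to which a descendant of $v$ is pinned, or $q$ if no descendant is pinned. The *window* of $v$ is $[\mathrm{lo}(v):\mathrm{hi}(v)]$.

Define a directed graph $H_v$ on the nodes $[1:q]$. It has the edge $(i,j)$ if $|X_{ij}|=w$ and one of the following holds:

- $i<j$, and every vertex of $X_{ij}$ is larger than $v$;
- $i>j$, and every vertex of $X_{ij}$ is smaller than $v$.

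A *leader* for $v$ is a node of its window from which every node of its window is reachable in $H_v$. Algorithm 1 tries to complete each sketch by sending every free vertex to its leader.

---

**Algorithm 1** Listing splits

*Input:* A DAG $G$ with sizes $s$, and integers $q,w$.
*Output:* A list of $q$-splits that attains every possible load vector.

For every sketch:

1. Compute the window and the graph $H_v$ of each free vertex $v$.
2. If some free vertex does not have exactly one leader, go to the next sketch.
3. Let $\tau$ map each pinned vertex to its pinned value and each free vertex to its leader.
4. If $\tau$ is a $q$-split, output $\tau$.

---

For the analysis, fix a load vector attained by some $q$-split. Among the splits that attain it, let $\sigma$ be the one for which $(\sigma(1),\dots,\sigma(n))$ is lexicographically smallest. We show that the algorithm outputs $\sigma$.

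**Definition 2.2.** For distinct $i,j\in[1:q]$, let $M_{ij}$ be the set of light vertices $u$ with $\sigma(u)=i$ such that changing $\sigma(u)$ alone to $j$ gives a $q$-split. In the *sketch of $\sigma$*, the map $\varphi$ agrees with $\sigma$, and

- for $i<j$, the set $X_{ij}$ consists of the $w$ largest vertices of $M_{ij}$;
- for $i>j$, the set $X_{ij}$ consists of the $w$ smallest vertices of $M_{ij}$.

If $|M_{ij}|<w$, we take $X_{ij}=M_{ij}$. Here, as above, vertices are compared by their numbers.

From now on we use the sketch of $\sigma$, and we fix a free vertex $v$. Every pinned vertex $u$ is pinned to $\sigma(u)$, so $\sigma(v)$ lies in the window of $v$. The definitions also give the following.

**Observation 2.3.** *For $i<j$, the pair $(i,j)$ is an edge of $H_v$ if and only if $M_{ij}$ has at least $w$ vertices larger than $v$. For $i>j$, it is an edge if and only if $M_{ij}$ has at least $w$ vertices smaller than $v$.*

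The next lemma is folklore.

**Lemma 2.4.** *Any two sequences of $w$ integers from $[1:w]$ have nonempty subsequences with equal sums.*

*Proof.* Let $0=a_0<\dots<a_w$ and $0=b_0<\dots<b_w$ be their prefix sums, and assume that $a_w\le b_w$. For $i\in[0:w]$, let $j(i)$ be the least index with $b_{j(i)}\ge a_i$. The $w+1$ differences $b_{j(i)}-a_i$ lie in $[0:w-1]$, so they coincide for some $i<i'$. Then $b_{j(i')}-b_{j(i)}=a_{i'}-a_i>0$. ∎

**Lemma 2.5.** *The graph $H_v$ has no cycle of length two.*

*Proof.* Suppose that $(i,j)$ and $(j,i)$ are both edges, where $i<j$. By Lemma 2.4, there are nonempty sets $A\subseteq X_{ij}$ and $B\subseteq X_{ji}$ with $s(A)=s(B)$. All vertices of $B$ are smaller than $v$, and all vertices of $A$ are larger than $v$. Obtain $\sigma'$ from $\sigma$ by moving $A$ to block $j$ and $B$ to block $i$. The load vector does not change.

We check that $\sigma'(x)\le\sigma'(y)$ for every edge $(x,y)\in E$.

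- If at most one endpoint moves, this follows from the definition of $M_{ij}$ and $M_{ji}$.
- If both endpoints are in $A$, or both are in $B$, then $\sigma'(x)=\sigma'(y)$.
- If $x\in B$ and $y\in A$, then $\sigma'(x)=i<j=\sigma'(y)$.
- The case $x\in A$, $y\in B$ is impossible, since $x<y$.

Thus, $\sigma'$ is a $q$-split. The smallest vertex that moves belongs to $B$, and its value decreases. This contradicts the choice of $\sigma$. ∎

Longer cycles need no further exchanges, because a vertex that can move to a block can also stop on the way.

**Lemma 2.6.** *The graph $H_v$ is acyclic.*

*Proof.* When all other vertices are kept in place, the values that a given vertex may take in a split form an interval. Hence $M_{ij}\subseteq M_{ij'}$ whenever $j'$ is strictly between $i$ and $j$. By Observation 2.3,

$$(i,j)\in E(H_v)\ \text{ and }\ j'\text{ is strictly between }i\text{ and }j\quad\Longrightarrow\quad(i,j')\in E(H_v).\tag{1}$$

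Suppose that $H_v$ has a cycle, and take a shortest one. By Lemma 2.5, its length is at least three. Let $j$ be its largest node, and let $(a,j)$ and $(j,b)$ be its edges at $j$. Then $a\ne b$, and both are smaller than $j$.

If $a<b$, then (1) applied to $(a,j)$ gives the edge $(a,b)$, which shortens the cycle. If $b<a$, then (1) applied to $(j,b)$ gives the edge $(j,a)$, which closes a cycle of length two. Both cases are contradictions. ∎

**Lemma 2.7.** *The node $\sigma(v)$ is the unique leader for $v$.*

*Proof.* We first show, by induction on $j$, that $\sigma(v)$ reaches every $j\in[\sigma(v):\mathrm{hi}(v)]$ in $H_v$. This is trivial for $j=\sigma(v)$, so let $j>\sigma(v)$.

Let $u$ be the largest descendant of $v$ with $\sigma(u)<j$. It exists because $v$ itself qualifies. Put $i=\sigma(u)$, so that $\sigma(v)\le i<j$. Every out-neighbor of $u$ is a larger descendant of $v$, and therefore has value at least $j$. Every in-neighbor of $u$ has value at most $i$. Hence moving $u$ alone to block $j$ gives a split.

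The vertex $u$ is not pinned, since it is a descendant of $v$ with $\sigma(u)<j\le\mathrm{hi}(v)$. In particular, it is light, and so $u\in M_{ij}\setminus X_{ij}$. Thus, $X_{ij}$ consists of $w$ vertices larger than $u$. Since $u\ge v$, the pair $(i,j)$ is an edge of $H_v$. By induction $\sigma(v)$ reaches $i$, and hence it reaches $j$.

For $j\in[\mathrm{lo}(v):\sigma(v)-1]$ the argument is symmetric, by downward induction. Let $u$ be the smallest ancestor of $v$ with $\sigma(u)>j$, and put $i=\sigma(u)\le\sigma(v)$. The in-neighbors of $u$ have values at most $j$, and $u$ is not pinned because $\sigma(u)>\mathrm{lo}(v)$. So $u\in M_{ij}\setminus X_{ij}$, the set $X_{ij}$ consists of $w$ vertices smaller than $u\le v$, and $(i,j)$ is an edge.

We conclude that $\sigma(v)$ is a leader. Two distinct leaders would reach each other, contradicting Lemma 2.6. ∎

**Proof of Theorem 1.1:** By Lemma 2.7, Algorithm 1 outputs $\sigma$ when it considers the sketch of $\sigma$. This holds for every attainable load vector. There are $q^h$ choices for $\varphi$, and at most $n^w+1\le(n+1)^w$ choices for each of the $q(q-1)$ sets $X_{ij}$. Each sketch is processed in polynomial time. ∎

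If the total size is $S\ge2$, then $n\le S$ and $h\le S/w$. Taking $w=\lceil\sqrt{S/\log_2 S}\,\rceil$ gives the following.

**Corollary 2.8.** *For fixed $q$, a $q$-split for every attainable load vector of a DAG with positive integer sizes summing to $S$ can be found in time $2^{O(\sqrt{S\log S})}$.*

**Proof of Theorem 1.2:** Contract each strongly connected component to a vertex whose size is the cardinality of the component. Run Algorithm 1 with $q=2$, and keep the largest first block of size at most $k$. The sketches are generated one at a time, so the space is polynomial.

In part 1 no vertex is heavy, and there are at most $(n^w+1)^2$ sketches.

For part 2, take $w=\lceil\sqrt k\,\rceil$. A block of size at most $k$ has fewer than $w$ heavy vertices. It therefore suffices to try the at most $n^w+1$ maps $\varphi$ that send fewer than $w$ vertices to block $1$. This leaves at most $(n^w+1)^3$ sketches.

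Part 3 is Corollary 2.8 with $S=n$. ∎

## 3 Open problems

It would be desirable to base Theorem 1.5 on ETH alone. Applying Lemma B.1 to the edges of an $N$-vertex graph reduces Clique to U-RCP on $O(N^3)$ vertices. Under ETH this excludes only time $2^{o(n^{1/3})}$. We also do not know whether U-RCP can be solved in time $f(k)\,n^{o(\sqrt k)}$.

For $q$ blocks, our exponent is $O(q^2w)$. Can it be reduced to $O(qw)$? Finally, Lemma 2.4 needs positive sizes. Can a closed set of a prescribed size be found in polynomial time when the sizes lie in $[-w:w]$, for every fixed $w$?

## References

1. Alon, N., Goldreich, O., Håstad, J., Peralta, R.: Simple constructions of almost $k$-wise independent random variables. Random Structures and Algorithms 3 (1992)
2. Baybars, İ.: A survey of exact algorithms for the simple assembly line balancing problem. Management Science 32 (1986)
3. Berman, P., Schnitger, G.: On the complexity of approximating the independent set problem. Information and Computation 96 (1992)
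4. Bonsma, P.: Most balanced minimum cuts. Discrete Applied Mathematics 158 (2010)
5. Borradaile, G., Heeringa, B., Wilfong, G.: The knapsack problem with neighbour constraints. Journal of Discrete Algorithms 16 (2012)
6. Bukh, B., Karthik C. S., Narayanan, B.: Applications of random algebraic constructions to hardness of approximation. FOCS (2021)
7. Chen, J., Huang, X., Kanj, I.A., Xia, G.: Strong computational lower bounds via parameterized complexity. Journal of Computer and System Sciences 72 (2006)
8. Doron-Arad, I., Kortsarz, G., Naor, J., Schieber, B., Shachnai, H.: Approximations and hardness of covering and packing partially ordered items. arXiv:2403.01568 (2024)
9. Eisenbrand, F., Weismantel, R.: Proximity results and faster algorithms for integer programming using the Steinitz lemma. SODA (2018)
10. Feige, U.: Relations between average case complexity and approximation complexity. STOC (2002)
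11. Gourvès, L., Monnot, J., Tlilane, L.: Subset sum problems with digraph constraints. Journal of Combinatorial Optimization 36 (2018)
12. Gurski, F., Komander, D., Rehs, C.: Solutions for subset sum problems with special digraph constraints. arXiv:2004.04712 (2020)
13. Gusfield, D., Irving, R.W.: The Stable Marriage Problem: Structure and Algorithms. MIT Press (1989)
14. Held, M., Karp, R.M., Shareshian, R.: Assembly-line balancing: dynamic programming with precedence constraints. Operations Research 11 (1963)
15. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? Journal of Computer and System Sciences 63 (2001)
16. Johnson, D.S., Niemi, K.A.: On knapsacks, partitions, and a new dynamic programming technique for trees. Mathematics of Operations Research 8 (1983)
17. McDermid, E., Irving, R.W.: Sex-equal stable matchings: complexity and exact algorithms. Algorithmica 68 (2014)
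18. Naor, J., Naor, M.: Small-bias probability spaces: efficient constructions and applications. SIAM Journal on Computing 22 (1993)
19. Picard, J.-C., Queyranne, M.: On the structure of all minimum cuts in a network and applications. Mathematical Programming Study 13 (1980)
20. Pisinger, D.: Linear time algorithms for knapsack problems with bounded weights. Journal of Algorithms 33 (1999)
21. Razenshteyn, I., Song, Z., Woodruff, D.P.: Weighted low rank approximations with provable guarantees. STOC (2016)
22. Schoenebeck, G.: Linear level Lasserre lower bounds for certain $k$-CSPs. FOCS (2008)
23. Warmuth, M.K., Haussler, D.: On the complexity of iterated shuffle. Journal of Computer and System Sciences 28 (1984)

## A Applications

**Proof of Corollary 1.3:**

*Minimum cuts.* The goal is a minimum source–sink cut whose smaller side has as many vertices as possible. Compute a maximum flow. By [19], the source sides of minimum cuts are exactly the sets that contain the source, avoid the sink, and have no outgoing residual edge.

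Let $A$ be the set of vertices reachable from the source in the residual graph, and let $B$ be the set of vertices that reach the sink in it. Delete $A\cup B$ and reverse the remaining residual edges. The source sides are then the sets $A\cup U$, where $U$ is closed in the resulting graph. After contracting its components, Corollary 2.8 gives a minimum cut for every possible cardinality of the source side.

*Stable marriage.* The preference lists are strict and may be incomplete, and acceptability is mutual. For a stable matching $\mu$, let $\delta(\mu)$ be the sum of the ranks that the matched men give their partners, minus the corresponding sum for the women. The goal is to minimize $|\delta(\mu)|$.

We use the following facts from [13]. The partial order of rotations can be computed in polynomial time. Its closed sets $U$ correspond bijectively to the stable matchings $\mu_U$, where $\mu_U$ is obtained from the man-optimal matching by eliminating the rotations of $U$. Eliminating a rotation moves each of its men from a specified partner to a specified worse one, and each of its women from a specified partner to a specified better one.

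Hence each rotation has a positive integer size such that $\delta(\mu_U)=\delta(\mu_\emptyset)+s(U)$. Each person moves along his or her list in one direction only, so the sizes sum to at most $m$. Corollary 2.8 gives a stable matching for every attainable value of $\delta$.

*Assembly lines.* The input is a DAG of tasks whose sizes are their times, and the goal is a $q$-split that minimizes the largest load. The two bounds are Theorem 1.1 with $h=0$, and Corollary 2.8. ∎

## B Hardness Results under ETH

An instance of *Small Union* consists of a finite set $\Omega$, a list of subsets $F_1,\dots,F_R\subseteq\Omega$, and integers $t\ge1$ and $u\le|\Omega|$. The question is whether some $t$ entries of the list have a union of at most $u$ elements. The list may contain repetitions. If $u<0$ the answer is no, so in reductions from this problem we assume that $u\ge0$.

The first lemma adapts the classical reduction from Clique to partially ordered knapsack [16].

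**Lemma B.1.** *Given a Small Union instance, one can construct in polynomial time a U-RCP instance $(G,k)$ with $|\Omega|(t+1)+R$ vertices and strongly connected components of at most $t+1$ vertices, whose optimum equals $k$ if and only if the answer is yes.*

*Proof.* For every element of $\Omega$, create a directed cycle on $t+1$ vertices. For every $i\in[1:R]$, create a vertex $y_i$ with an incoming edge from the cycle of each element of $F_i$. Set $k=u(t+1)+t$.

If $t$ sets have a union of at most $u$ elements, extend the union to exactly $u$ elements. Their cycles and the $t$ corresponding vertices $y_i$ form a closed set of $k$ vertices.

Conversely, a closed set of $k$ vertices consists of $a$ whole cycles and $b$ vertices $y_i$, where $a(t+1)+b=u(t+1)+t$. This forces $a\le u$, and hence $b\ge t$. By closure, the union of the $b$ corresponding sets has at most $a$ elements. ∎

We next reduce Clique to Small Union without increasing the parameter. Bukh, Karthik and Narayanan [6] proved the resulting lower bound for the complementary problem of set intersection, even with a gap, by a randomized algebraic construction. We need only the exact version, for which we give a short deterministic reduction.

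For $z\in\{-1,1\}^N$ and $T\subseteq[1:N]$, write $z_T=\prod_{v\in T}z_v$. We use the following result [18, 1]. Given $N$ and $\beta\in(0,1)$, one can construct deterministically, in time polynomial in $N/\beta$, a nonempty multiset $Z\subseteq\{-1,1\}^N$ such that

$$\Big|\sum_{z\in Z}z_T\Big|\le\beta|Z|\qquad\text{for every nonempty }T\subseteq[1:N].\tag{2}$$

**Lemma B.2.** *Given an undirected graph on $N$ vertices with at least one edge, and an integer $t\ge2$, one can construct in time $2^{O(t)}N^{O(1)}$ a Small Union instance with the same $t$ whose answer is yes if and only if the graph has a clique on $t$ vertices.*

*Proof.* Let the graph have vertex set $[1:N]$ and edge set $\mathcal E$, and let $m=|\mathcal E|$. Construct $Z$ with $\beta=1/(2^{t+3}m)$. For each $z\in Z$, put

$$m+\sum_{e\in\mathcal E}z_e\ \in[0:2m]$$

copies of $z$ into $\Omega$. For each vertex $v$, let $F_v$ consist of all copies of the vectors with $z_v=-1$.

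Let $T$ be a set of $t$ vertices, and let $c(T)$ be the number of elements of $\Omega$ outside $\bigcup_{v\in T}F_v$. Then

$$c(T)=\sum_{z\in Z}\Big(m+\sum_{e\in\mathcal E}z_e\Big)\prod_{v\in T}\frac{1+z_v}{2}
=2^{-t}\sum_{T'\subseteq T}\ \sum_{z\in Z}\Big(m\,z_{T'}+\sum_{e\in\mathcal E}z_{e\triangle T'}\Big).$$

An index set in the last expression is empty only for $T'=\emptyset$ in the first term, and for $T'=e$ in the second. These terms add up to $(m+m_T)|Z|$, where $m_T$ is the number of edges inside $T$. By (2), the remaining terms add up to at most $2^t\cdot2m\cdot\beta|Z|=|Z|/4$ in absolute value. Therefore,

$$\Big|\frac{2^t\,c(T)}{|Z|}-(m+m_T)\Big|\le\frac14 .$$

Let $\theta=2^{-t}|Z|\big(m+\binom t2-\frac12\big)$. It follows that $T$ is a clique if and only if $c(T)\ge\theta$. We set $u=|\Omega|-\lceil\theta\rceil$. ∎

**Proof of Theorem 1.4:** Assuming ETH, no algorithm decides whether an $N$-vertex graph has a clique on $t$ vertices in time $g(t)N^{o(t)}$, for any computable $g$ [7].

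For part 1, apply Lemma B.2 and then Lemma B.1. The resulting graph has $n=2^{O(t)}N^{O(1)}$ vertices, and $w=t+1$. Time $f(w)n^{o(w)}$ is therefore of the form $g(t)N^{o(t)}$.

For part 2, start again from the instance of Lemma B.2, in which we may assume that $0\le u<|\Omega|$. This time, create a single vertex for every element of $\Omega$, and a directed cycle on $B=2|\Omega|$ vertices for every set $F_v$. Add an edge from each element of $F_v$ to the cycle of $F_v$, and set $k=tB+u$.

If the answer is yes, the optimum is at least $tB$. If the answer is no, a closed set with $t$ or more cycles also has more than $u$ element vertices, and is infeasible. In that case the optimum is at most $(t-1)B+|\Omega|=(t-\frac12)B$.

Since $t/(t-\frac12)>1+\frac1{2t}$, a $(1+\varepsilon)$-approximation with $\varepsilon=\frac1{2t}$ distinguishes the two cases. Again $n=2^{O(t)}N^{O(1)}$, so time $f(1/\varepsilon)n^{o(1/\varepsilon)}$ is of the form $g(t)N^{o(t)}$. ∎

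## C A Reduction from Random 3-SAT to U-RCP

Fix $\Delta=20000$. Consider a formula with $N$ variables and clauses $C_1,\dots,C_M$, where $M=\Delta N$. Let $\Omega$ be the set of the $2N$ literals.

A *pattern* is one of the seven nonzero vectors $\pi\in\{0,1\}^3$. Let $C_i^\pi$ be the triple obtained from $C_i$ by negating the literals in the positions where $\pi$ is $0$. For $U\subseteq\Omega$, let $d_\pi(U)$ be the fraction of indices $i$ for which all three literals of $C_i^\pi$ belong to $U$. The next lemma follows an argument of Feige [10].

**Lemma C.1.** *If the formula is satisfiable, then $d_\pi(U)\ge1/7$ for some pattern $\pi$ and some set $U$ of $N$ literals. If the formula is random, then with probability $1-o(1)$ we have $d_\pi(U)\le2/15$ for every pattern $\pi$ and every set $U$ of $N$ literals.*

*Proof.* Let $U$ be the set of true literals of a satisfying assignment. The truth values of the literals of each clause $C_i$ form a pattern $\pi$, and for this pattern $C_i^\pi$ lies in $U$. Some pattern occurs for at least $M/7$ clauses.

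Now let the formula be random, and fix $\pi$ and a set $U$ of $N$ literals. The triples $C_i^\pi$ are independent, and each lies in $U$ with probability $1/8$. Since $2/15-1/8=1/120$, Hoeffding's inequality gives

$$\Pr[d_\pi(U)>2/15]\le e^{-2\Delta N/120^2}\le e^{-2N}.$$

There are at most $7\cdot4^N$ pairs $(\pi,U)$, so a union bound completes the proof. ∎

Applying Lemma B.1 directly to the triples would give $\Theta(N^2)$ vertices. We save a logarithmic factor by amplifying the gap until $O(N/\log N)$ sets suffice to witness it.

**Proof of Theorem 1.5:** Let

$$L=\lfloor\log_7N\rfloor,\qquad t=\lceil90N/\log_2N\rceil,\qquad R=2t\cdot7^L\le2tN .$$

For each pattern $\pi$, build a Small Union instance on $\Omega$ with this value of $t$ and with $u=N$. Its $R$ sets are drawn independently. Each is the union of $L$ triples chosen independently and uniformly from $C_1^\pi,\dots,C_M^\pi$. Such a set lies in a given $U\subseteq\Omega$ with probability $d_\pi(U)^L$. We accept the formula if at least one of the seven instances has answer yes.

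*Satisfiable formulas.* Take $\pi$ and $U$ from Lemma C.1. The number of sets that lie in $U$ is binomial with mean at least $R\cdot7^{-L}=2t$. By the Chernoff bound, it is at least $t$ with probability at least $1-e^{-t/4}$. Hence we accept with probability $1-o(1)$.

*Random formulas.* Fix a formula that satisfies the second conclusion of Lemma C.1. For a fixed pattern and a fixed set $U$ of $N$ literals, the probability that at least $t$ of the sets lie in $U$ is at most

$$\binom Rt\Big(\frac2{15}\Big)^{Lt}\le\Big(\frac{eR}{t}\Big(\frac2{15}\Big)^{L}\Big)^{t}=\Big(2e\Big(\frac{14}{15}\Big)^{L}\Big)^{t}.$$

Since $\log_7(15/14)>0.035>1/30$, for all large $N$ this is at most $N^{-t/30}\le8^{-N}$. A union of at most $N$ literals is contained in a set of exactly $N$ literals. Thus, we accept with probability at most $7\cdot4^N\cdot8^{-N}=o(1)$.

*Running time.* Lemma B.1 turns each of the seven instances into a U-RCP instance with

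$$n=2N(t+1)+R=O(N^2/\log N)$$

vertices, so that $\sqrt{n\log n}=O(N)$. An algorithm for U-RCP with running time $2^{o(\sqrt{n\log n})}$ would carry out the whole test in time $2^{o(N)}$. This contradicts Hypothesis R. ∎

## D Hardness for an Unbounded Number of Blocks

The following is a restatement, in our terms, of the NP-hardness of recognizing shuffles of words [23].

**Proposition D.1.** *If $q$ is part of the input, it is NP-hard to decide whether a DAG has a $q$-split with a given load vector, even if all sizes are $2$ or $3$.*

*Proof.* Consider positive integers $x_1,\dots,x_p$, given in unary, with sum $rB$. Deciding whether they can be divided into $r$ groups of sum $B$ is NP-hard, as it includes 3-Partition.

For each $i$, create a directed path of $x_i$ vertices of size $2$ followed by $x_i$ vertices of size $3$. The load vector consists of $r$ rounds, each with $B$ entries equal to $2$ followed by $B$ entries equal to $3$. Every block must then be a single vertex. A division into groups gives a split by placing one group in each round.

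Conversely, at the end of each round a split has used equally many vertices of the two sizes. A prefix of a path has at least as many vertices of size $2$ as of size $3$, with equality only if it is empty or the whole path. Hence each round consists of whole paths, whose numbers $x_i$ sum to $B$. ∎
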